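\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Rash}{\mathcal{R}}
\newcommand{\rR}{\mathbf{R}}
\newcommand{\rV}{\mathbf{V}}
\newcommand{\rf}{\mathbf{f}}
\newcommand{\rv}{\mathbf{v}}
\newcommand{\rz}{\mathbf{z}}
\newcommand{\rZ}{\mathbf{Z}}
\newcommand{\rU}{\mathbf{U}}
\newcommand{\cons}{\mathrm{c}_{\sigma}}
\newcommand{\sphere}{\mathbb{S}(x,\sigma)}

\title{Certifying ensemble consistency via a single independent sum:
A short proof of the consistency guarantee for Rashomon ensembles}
\author{Claude}
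\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of nearly equal accuracy can disagree on an input, and so can small
ensembles built from them. Banerjee, Marrinan, and Sarwate score an ensemble by
its margin minus the average sensitivity of its members to random
perturbations. Their main theorem says that a sampled ensemble is unlikely to
score much below the full Rashomon set. Its proof splits the sampling error
into three parts and proves a concentration lemma for each. In this note, we
show that no splitting is needed. After fixing the sign of the margin and
giving each perturbation to a single model, we are left with one sum of
independent bounded terms, and one Chernoff bound proves the theorem under its
original assumptions. The argument is self-contained. It also lowers the
constant $8$ in the exponents to $9/2$, which we show is optimal.
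\end{abstract}

\section{Introduction}\label{sec:intro}

Repeated runs of a training algorithm often return models that are equally
accurate but treat individual inputs differently. This is the \emph{Rashomon
effect} \citep{breiman2001}, and the resulting disagreement is called
\emph{predictive multiplicity} \citep{marx2020}. Averaging several models
reduces the disagreement. A deployed ensemble is nevertheless a finite random
sample, so any decision based on it carries sampling error.

\subsection{Auditing with a finite ensemble}

\citet{banerjee2026} study this error in a system that sends an input to a
human expert when its \emph{consistency score} is low. The score is computed
from $M$ sampled models, called a \emph{retail set}, and $S$ random
perturbations of the input. Their main result (Theorem~1 of that paper) bounds
the probability that an input which is consistent for the whole Rashomon set
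fails the test for a retail set.

Two features keep the score from being an average of independent terms. The
margin is an absolute value, and the $MS$ sensitivity terms share models and
perturbations. The original proof separates the margin error from the
sensitivity error, and then divides the latter in two by conditioning on the
models. The three parts are handled in Lemmas~3--5 of that paper, using
McDiarmid's inequality once and Hoeffding's inequality twice, and are
recombined with two union bounds.

\subsection{Our contributions}

We remove both obstacles by convexity before estimating any probability. The
absolute value lies above a linear function that is exact at the mean. The
resulting linear score is an average of reordered copies of one independent
sum. This gives the following.
\begin{itemize}
\item We prove the consistency guarantee in full
(Theorem~\ref{thm:main}) with one Chernoff bound. The proof uses no
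conditioning, union bound, or bounded-differences inequality. Its only
concentration tool is Hoeffding's lemma, whose short proof we include.
\item We obtain a single exponential term in place of three, with a better
constant that cannot be improved further (Proposition~\ref{prop:sharp}).
\item We recover from the same sum the two-sided estimate that appears inside
the original proof (Corollary~\ref{cor:twosided}).
\end{itemize}

\subsection{Related work}

\paragraph{Consistency guarantees under multiplicity.}
The score, the assumptions, and the three-term bound are due to
\citet{banerjee2026}, and theirs is the only earlier proof of that bound known
to us. Before them, \citet{hamman2025} penalized the confidence of a single
model by its local variability and derived a guarantee from Hoeffding's
inequality. There, only one model is drawn, so the double average does not
arise.

\paragraph{Averages of independent sums.}
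Writing a dependent average as a mixture of independent sums and applying
Jensen's inequality is an idea of \citet[Section~5]{hoeffding1963}, who used it
for one- and two-sample U-statistics. \citet[Lemma~3.1 and
Theorem~5.2]{pitcan} gives a recent account. Bounding an absolute value by a
supporting line is also standard. Our contribution is to combine these devices
for the consistency score. One adjustment is needed. The usual two-sample bound
assigns the sample size $\min(M,S)$ to the entire statistic, whereas the
guarantee requires the margin to concentrate with sample size $M$ even when $S$
is small. We therefore pair only the sensitivity terms and keep all $M$ models
in the margin.

\section{Problem Setup}\label{sec:setup}

\noindent\textbf{Notation:} We write $[N]=\{1,\dots,N\}$ and use boldface for
random objects. The symbols follow \citet{banerjee2026} and are collected in
Appendix~\ref{app:notation}.

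\subsection{Binary classification and the Rashomon set}

A model is a function $f:\mathbb{R}^d\to[0,1]$, which predicts the positive
class at $x$ when $f(x)\ge\frac12$. The empirical Rashomon set $\Rash$ consists
of the models in a given class whose test error exceeds that of a reference
model by at most a fixed tolerance. Training induces a distribution $\tau$ on
$\Rash$. As usual, evaluation $(f,u)\mapsto f(u)$ is taken to be measurable.

\subsection{Sampling models and perturbations}

Fix a test instance $x$ and a radius $\sigma>0$, and let
$\sphere=\{v:\|v-x\|_2=\sigma\}$. The retail set $\rR=(\rf_1,\dots,\rf_M)$ is
an i.i.d.\ sample from $\tau$. The perturbations $\rV=(\rv_1,\dots,\rv_S)$ are
i.i.d.\ uniform on $\sphere$ and are drawn independently of $\rR$. We write
$(\rf,\rv)$ for a generic pair distributed as $(\rf_1,\rv_1)$, and
\begin{align}
\bar f(\rR,x)=\frac1M\sum_{k=1}^M\rf_k(x)
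\end{align}
for the ensemble prediction.

\section{The consistency guarantee}\label{sec:guarantee}

\subsection{Measuring ensemble consistency}

\begin{definition}[Consistency scores \citep{banerjee2026}]\label{def:scores}
The scores of the Rashomon set and of the retail set at $x$ are
\begin{align}
\cons(\Rash,x)
&=\Bigl|\E[\rf(x)]-\frac12\Bigr|-\E\bigl[|\rf(x)-\rf(\rv)|\bigr],\\
\cons(\rR,\rV,x)
&=\Bigl|\bar f(\rR,x)-\frac12\Bigr|
 -\frac1{MS}\sum_{k=1}^M\sum_{j=1}^S|\rf_k(x)-\rf_k(\rv_j)|.
\end{align}
\end{definition}

The hypotheses below are those of Assumption~1 in \citet{banerjee2026}, written
out at the instance $x$.

\begin{assumption}[Rashomon consistency assumptions]\label{assume}
For some $\beta\in[-\frac12,\frac12]$ and $\epsilon_2,\eta>0$:
\begin{itemize}
\item \emph{Consistency:} $\cons(\Rash,x)\ge\beta$.
\item \emph{Stability:} $|f(x)-\E[\rf(x)]|\le\epsilon_2$ for all $f\in\Rash$.
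\item \emph{Local Lipschitz continuity:} $|f(x)-f(v)|\le\eta\sigma$ for all
$f\in\Rash$ and $v\in\sphere$.
\end{itemize}
\end{assumption}

Throughout, we set
\begin{align}\label{eq:w}
n=\min(M,S),\qquad
w=\frac{4\epsilon_2^2}{M}+\frac{4\epsilon_2\eta\sigma}{M}
  +\frac{\eta^2\sigma^2}{n}.
\end{align}

\begin{theorem}[Consistency guarantee]\label{thm:main}
Under Assumption~\ref{assume}, for all $M,S\ge1$ and all $\epsilon_1\ge0$,
\begin{align}
\P\bigl[\cons(\rR,\rV,x)\ge\beta-\epsilon_1\bigr]
&\ge1-\exp\Bigl(\frac{-2\epsilon_1^2}{w}\Bigr)\label{eq:new}\\
&\ge1-2\exp\Bigl(\frac{-M\epsilon_1^2}{8\epsilon_2^2}\Bigr)
     -2\exp\Bigl(\frac{-S\epsilon_1^2}{8\eta^2\sigma^2}\Bigr)
     -2\exp\Bigl(\frac{-M\epsilon_1^2}{8\eta^2\sigma^2}\Bigr).
\label{eq:old}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The bound \eqref{eq:old} is exactly the conclusion of Theorem~1 in
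\citet{banerjee2026}.

\subsection{Interpretation of the guarantee}

The retail score evaluates every model at every perturbation. Imagine a cheaper
estimator that knows on which side of $\frac12$ the expected prediction lies,
and that evaluates model $k$ only at $x$ and, if $k\le n$, at perturbation $k$.
This estimator is unbiased, and its $M$ summands are independent. The proof
shows that the retail score is at least the average of this estimator over all
orderings of the data. Averaging can only decrease exponential moments, so the
retail score inherits the Chernoff bound of the cheaper estimator.

Two further facts follow. Neither is used in proving Theorem~\ref{thm:main},
and both are proved in Appendix~\ref{app:further}.

\begin{corollary}[Two-sided guarantee]\label{cor:twosided}
Under Assumption~\ref{assume}, for all $\epsilon_1\ge0$,
\begin{align}\label{eq:twosided}
\P\bigl[|\cons(\rR,\rV,x)-\cons(\Rash,x)|\ge\epsilon_1\bigr]
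\le3\exp\Bigl(\frac{-2\epsilon_1^2}{w}\Bigr).
\end{align}
This probability is also at most the sum of the three terms subtracted in
\eqref{eq:old}.
\end{corollary}

\begin{proposition}[Optimal constant]\label{prop:sharp}
Replace the three occurrences of $8$ in \eqref{eq:old} by $\kappa>0$. The
resulting guarantee holds in every setting covered by Theorem~\ref{thm:main} if
and only if $\kappa\ge9/2$.
\end{proposition}

\section{Conclusion}

The consistency guarantee for retail ensembles is a tail bound for one sum of
$M$ independent terms. Treating the margin and the local variability together
within that sum removes the three intermediate lemmas of the original proof and
gives the best constant in the exponent. We have considered only the main
consistency score, and not the local variant studied in the appendix of
\citet{banerjee2026}.

\appendix
\section{Appendix}

\subsection{Notation Summary}\label{app:notation}

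\begin{center}
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\Rash$, $\tau$ & Rashomon set and the sampling distribution on it\\
$\rR$, $\rV$ & the $M$ sampled models and the $S$ sampled perturbations\\
$\beta$, $\epsilon_1$ & threshold on the score and allowed shortfall\\
$\epsilon_2$, $\eta\sigma$ & bounds on $|f(x)-\E[\rf(x)]|$ and $|f(x)-f(v)|$\\
$n$, $w$ & $\min(M,S)$ and the quantity in \eqref{eq:w}\\
$\rZ_s$, $\rU_s$ & the independent sum with sign $s$ and its average over
orderings\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Measure concentration tools}

Besides the inequalities of Markov and Jensen, we need one classical fact. The
proof given here is the standard one \citep[Lemma~2.2]{blm2013}.

\begin{lemma}[Hoeffding's lemma \citep{hoeffding1963}]\label{lem:hoeffding}
If $\rz$ takes values in an interval of length $\ell$, then
$\E[e^{\lambda(\rz-\E\rz)}]\le e^{\lambda^2\ell^2/8}$ for all
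$\lambda\in\mathbb{R}$.
\end{lemma}

\begin{proof}
The function $\psi(\lambda)=\log\E[e^{\lambda(\rz-\E\rz)}]$ has
$\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\rz$ under the
law reweighted in proportion to $e^{\lambda\rz}$. This variance is at most
$\ell^2/4$, because $\rz$ stays within $\ell/2$ of the midpoint of the
interval. Taylor's theorem gives $\psi(\lambda)\le\lambda^2\ell^2/8$.
\end{proof}

\subsection{Proof of the main result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the nonrandom sign $s\in\{-1,+1\}$ so that
$s(\E[\rf(x)]-\frac12)=|\E[\rf(x)]-\frac12|$, and define
\begin{align}\label{eq:Z}
\rZ_s=\frac{s}{M}\sum_{k=1}^M\Bigl(\rf_k(x)-\frac12\Bigr)
      -\frac1n\sum_{k=1}^n|\rf_k(x)-\rf_k(\rv_k)|.
\end{align}
Then $\E\rZ_s=\cons(\Rash,x)\ge\beta$. Grouped by the index $k$, the terms of
$\rZ_s$ form $M$ independent summands. By Assumption~\ref{assume}, the first
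$n$ lie in intervals of length $2\epsilon_2/M+\eta\sigma/n$, and the others in
intervals of length $2\epsilon_2/M$. The squares of these lengths add up to
\begin{align}
n\Bigl(\frac{2\epsilon_2}{M}+\frac{\eta\sigma}{n}\Bigr)^2
+(M-n)\Bigl(\frac{2\epsilon_2}{M}\Bigr)^2=w.
\end{align}

Let $\rU_s$ be the average of $\rZ_s$ over all $M!\,S!$ ways of reordering the
models and the perturbations. Each pair $(\rf_k,\rv_j)$ appears equally often
in this average, so
\begin{align}\label{eq:U}
\rU_s=s\Bigl(\bar f(\rR,x)-\frac12\Bigr)
      -\frac1{MS}\sum_{k=1}^M\sum_{j=1}^S|\rf_k(x)-\rf_k(\rv_j)|
\;\le\;\cons(\rR,\rV,x).
\end{align}
Every reordered copy has the same distribution as $\rZ_s$. Jensen's inequality,
followed by Lemma~\ref{lem:hoeffding} for each independent summand, therefore
gives
\begin{align}\label{eq:mgf}
\E\bigl[e^{\lambda(\E\rZ_s-\rU_s)}\bigr]
\le\E\bigl[e^{\lambda(\E\rZ_s-\rZ_s)}\bigr]
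\le e^{\lambda^2w/8}\qquad(\lambda\in\mathbb{R}).
\end{align}
By \eqref{eq:U} and Markov's inequality with $\lambda=4\epsilon_1/w$,
\begin{align}\label{eq:chernoff}
\P\bigl[\cons(\rR,\rV,x)<\beta-\epsilon_1\bigr]
\le\P\bigl[\E\rZ_s-\rU_s\ge\epsilon_1\bigr]
\le e^{-\lambda\epsilon_1+\lambda^2w/8}
=e^{-2\epsilon_1^2/w},
\end{align}
which is \eqref{eq:new}.

For \eqref{eq:old}, let
$m=\max\{\epsilon_2^2/M,\ \eta^2\sigma^2/S,\ \eta^2\sigma^2/M\}$. The three
terms of $w$ in \eqref{eq:w} are at most $4m$, $4m$, and $m$. Hence
\begin{align}\label{eq:compare}
e^{-2\epsilon_1^2/w}\le e^{-2\epsilon_1^2/(9m)}\le e^{-\epsilon_1^2/(8m)},
\end{align}
and the last expression is one of the three exponentials in \eqref{eq:old}.
\end{proof}

\subsection{Two-sided guarantee and optimality}\label{app:further}

\begin{proof}[Proof of Corollary~\ref{cor:twosided}]
The lower deviation $\cons(\rR,\rV,x)\le\cons(\Rash,x)-\epsilon_1$ implies
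$\E\rZ_s-\rU_s\ge\epsilon_1$ for the sign chosen above, so
\eqref{eq:chernoff} bounds its probability by $e^{-2\epsilon_1^2/w}$.

For the upper deviation, define $\rZ_s$ and $\rU_s$ for both signs. The
derivation of \eqref{eq:mgf} applies to each. We have
$\cons(\rR,\rV,x)=\max_s\rU_s$ and $\cons(\Rash,x)=\max_s\E\rZ_s$. Thus
$\cons(\rR,\rV,x)\ge\cons(\Rash,x)+\epsilon_1$ implies
$\rU_s-\E\rZ_s\ge\epsilon_1$ for at least one sign. Each of these two events
has probability at most $e^{-2\epsilon_1^2/w}$, by \eqref{eq:mgf} with
$\lambda=-4\epsilon_1/w$. Adding the three bounds gives \eqref{eq:twosided}.

For the last claim, put $q=e^{-\epsilon_1^2/(8m)}$, so that $2q$ is one of the
terms subtracted in \eqref{eq:old}. If $q>\frac12$, there is nothing to prove.
Otherwise, \eqref{eq:twosided} and \eqref{eq:compare} bound the probability by
$3q^{16/9}\le3\cdot2^{-7/9}q\le2q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
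The first inequality in \eqref{eq:compare} shows that every $\kappa\ge9/2$ is
valid. For the converse, take $a=1/10$, $\sigma=1$, and $\eta=\epsilon_2=a$.
Let the model class consist of
\begin{align}
f_+(u)=\frac34+a,\qquad f_-(u)=\frac34-a+a\min\{1,\|u-x\|_2\}.
\end{align}
Both models always predict the positive class, so their test errors agree and
$\Rash=\{f_+,f_-\}$. With $\tau$ uniform, Assumption~\ref{assume} holds for
$\beta=\cons(\Rash,x)=\frac14-\frac a2$. Each copy of $f_+$ contributes
$(\frac14+a)/M$ to the retail score, and each copy of $f_-$ contributes
$(\frac14-2a)/M$. Therefore
\begin{align}
\cons(\rR,\rV,x)=\beta+\frac{3a}{2M}\sum_{k=1}^M\boldsymbol{\xi}_k,
\end{align}
where the $\boldsymbol{\xi}_k$ are independent uniform signs. Fix $t>0$, and
take $S=M$ and $\epsilon_1=3at/(2\sqrt M)$. As $M\to\infty$, the central limit
theorem shows that the failure probability tends to $\Phi(-t)$, where $\Phi$ is
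the standard normal distribution function. A guarantee with constant $\kappa$
would then give $\Phi(-t)\le6e^{-9t^2/(4\kappa)}$ for every $t>0$. Since
$t^{-2}\log\Phi(-t)\to-\frac12$ as $t\to\infty$, this forces
$9/(4\kappa)\le\frac12$, that is, $\kappa\ge9/2$.
\end{proof}

\end{document}
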